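# Monte Carlo Efficient Influence Functions with Fewer Samples than Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo efficient influence functions (MC-EIF) automate efficient estimation by inverting a simulated Fisher information matrix. With $p$ parameters and $M$ samples, the existing guarantee is of order $\sqrt{p\log p/M}$. We show that the dependence on $p$ can be removed by differentiating the simulator as well as the likelihood. Two automatic differentiation passes with respect to the random seed give an unbiased Fisher-vector product, whose noise is governed by a *width* $r\le p$. With probability $1-e^{-t}$, we obtain $L^2$ error $\sqrt{(r+t)/M}$ and pointwise error $\sqrt{t/M}$. The original theorem follows from the case $r=p$, whereas $r=1$ for Lipschitz scores and for the treatment effect model on which MC-EIF was benchmarked. We prove that both rates are optimal among adaptive algorithms, and that algorithms which only evaluate scores cannot beat $\sqrt{p/M}$ in $L^2$, even when $r=1$.

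## 1 Introduction

Debiased estimators of a low-dimensional target are built from its efficient influence function (EIF). In a parametric model, finding the EIF means solving a linear system in the Fisher information. Agrawal et al. (2024) automate this step in a probabilistic programming language by averaging the outer products of $M$ simulated scores. Their main result, Theorem 3.8, assumes a sub-Gaussian score and $M\gtrsim p+t$. It bounds the error at one point by a multiple of $\sqrt{(p\log p+t)/M}$, with probability $1-2e^{-t}$.

Each outer product has rank one, so the simulated matrix is singular until $M\ge p$. A differentiable program offers more than samples, however. It can also report how the score responds to the random seed, and this derivative can carry information about all $p$ directions at once.

**Contributions.** We use seed derivatives to build Fisher-vector products, and we replace $p$ in the guarantee by a width $r\le p$ that is often constant. The table omits scale factors, and $\kappa$ bounds the condition number.

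| | Samples required | Error at one point | $L^2$ error |
|---|---|---|---|
| Agrawal et al. | $p+t$ | $\sqrt{(p\log p+t)/M}$ | not stated |
| Theorem 3.6 | $\min\{p+t,\ r(t+\log p)\}$ | $\sqrt{t/M}+r/M$ | $\sqrt{(r+t)/M}$ |
| Theorem 3.7 | $\sqrt\kappa\,(r+t)$, up to logarithms of $\kappa,M$ | $\sqrt{t/M}$ | $\sqrt{(r+t)/M}$ |
| Lower bound (Theorem 3.8) | | $\sqrt{t/M}+\sqrt r/M$ | $\sqrt{(r+t)/M}$ |

Our assumption contains the original one as the case in which nothing is differentiated. The gain $r\ll p$ requires differentiable structure, and the lower bounds show that some such structure is necessary.

**Outline.** Section 2 fixes notation. Section 3 gives the estimators and their guarantees, and Section 4 applies them to one step estimation. Section 5 bounds the width in examples. Proofs are in Appendix A.

### 1.1 Related Work

**Inverting a covariance matrix from independent samples.** Kereta and Klock (2021) study the plug-in inverse along fixed directions, and Oliveira and Rico (2024) give optimal operator norm bounds under heavy tails. Higher-order corrections reach the rate $M^{-1/2}$ for one bilinear form when $p\lesssim M/\log^3M$ (Liu et al., 2017, 2026; see also Chang and Kuchibhotla, 2026). We claim no novelty for our rates when $r=p$.

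This approach cannot go much below $M=p$. Estimating a residual variance to accuracy $\epsilon$ takes $p^{1-O(1/\log(1/\epsilon))}$ samples (Kong and Valiant, 2018). For one regression coefficient, the rate $M^{-1/2}$ is unattainable once $p/M$ stays above one (Lu, 2026). Our results hold in the regime $M\ll p$ that these bounds exclude. They do not rely on sparsity or spectral decay.

**Tools from elsewhere.** We use a classical Gaussian covariance identity (Houdré and Pérez-Abreu, 1995; Chatterjee, 2009). The advantage of pathwise over score-function gradients is familiar in variational inference (Rezende et al., 2014). Our iterative solver is Nesterov's method with the averaging of Polyak and Juditsky (1992), and is close to that of Jain et al. (2018); see also Mou et al. (2020). The lower bounds adapt the rotation invariance arguments of Wimmer et al. (2014) and Simchowitz et al. (2018). Boullé et al. (2024) study the related difficulty of learning an operator without its adjoint. Our contribution is to turn the covariance identity into an EIF algorithm and to determine the resulting optimal rates.

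## 2 Problem Statement

**General Problem.** Fix a parameter $\phi\in\mathbb R^p$ and a differentiable scalar functional $\psi$. Vector functionals can be treated one coordinate at a time. Write
$$s(x)=\nabla_\phi\log p_\phi(x),\qquad I=\mathbb E[ss^\top],\qquad g=\nabla\psi(\phi).$$
We assume that $\mathbb Es=0$ and that $I$ is invertible. The EIF is $\varphi=w^\top s$ with $w=I^{-1}g$, and we approximate it by $\hat\varphi=\hat w^\top s$.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_m$ for the $L^m$ norm. The identity matrix is $\mathrm{Id}$, and $C,c>0$ are universal constants that may change between lines. Set
$$|v|_I=(v^\top Iv)^{1/2},\qquad |a|_*=(a^\top I^{-1}a)^{1/2}.$$
Then
$$\|\hat\varphi-\varphi\|_{L^2(p_\phi)}=|\hat w-w|_I,\qquad |\hat\varphi(x)-\varphi(x)|\le|\hat w-w|_I\,|s(x)|_*.\tag{1}$$
An $L^2$ bound therefore controls all points $x$ simultaneously.

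## 3 Pathwise Monte Carlo Efficient Influence Function

### 3.1 The Fisher Information from Seed Derivatives

**Definition 3.1.** A *Fisher factorization* is a pair $(A,B)$ of random matrices of the same size, with $p$ rows, such that $\mathbb E[AB^\top]=I$.

MC-EIF uses $A=B=s(x)$. To construct other factorizations, split the randomness of the program into a seed $z\sim N(0,\mathrm{Id}_d)$ and an independent variable $y$. We never differentiate in $y$, so it can hold discrete choices. Let
$$z'=Uz+\sqrt{1-U^2}\,\tilde z,$$
where $U$ is uniform on $[0,1]$, $\tilde z$ is a copy of $z$, and $z,\tilde z,U,y$ are independent.

**Proposition 3.2.** Suppose $I=\mathbb E[\omega bb^\top]$ for a scalar $\omega(z,y)$ and a vector $b(z,y)$. Suppose that $b$ and $\omega b$ are locally Lipschitz in $z$, and that they and their Jacobians are square integrable. With $\bar b(y)=\mathbb E[b\mid y]$, the pair
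$$A=\big[\,\bar b(y),\ \partial_zb(z',y)\,\big],\qquad B=\big[\,(\omega b)(z,y),\ \partial_z(\omega b)(z,y)\,\big]\tag{2}$$
is a Fisher factorization.

Take $\omega=1$ and $b=s$. Placing all randomness in $y$ gives MC-EIF. Placing it all in $z$ gives $\bar b=0$, so the first columns can be dropped. This yields the *pathwise factorization*
$$A=\partial_zs(z'),\qquad B=\partial_zs(z),\tag{3}$$
where $s(z)$ is the score of the point simulated from $z$. The product $A(B^\top v)$ takes one reverse pass and one forward pass through $z\mapsto s(z)$. The weight $\omega$ will be used for generalized linear models.

### 3.2 Numerically Approximating the EIF

One Monte Carlo sample is an independent copy of $(A,B,G)$, where $\mathbb EG=g$.

**Plug-in estimator.** Set
$$\hat I=\frac1{2M}\sum_{i=1}^M(A_iB_i^\top+B_iA_i^\top),\qquad \hat w=\hat I^{-1}\frac1M\sum_{i=1}^MG_i.\tag{4}$$
For $A=B=s(x)$ this is MC-EIF. Conjugate gradients computes (4) without forming a matrix.

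**Streaming estimator.** Suppose the spectrum of $I$ lies in a known interval $[\lambda_-,\lambda_+]$, and put $\kappa=\lambda_+/\lambda_-$. The following algorithm uses each sample for a single product and stores $O(1)$ vectors.

> **Algorithm 1: Streaming MC-EIF**
>
> **Input:** batch size $n$ and an even number of steps $T$, with $M=nT$.
>
> Set $u_0=v_0=0$ and $\beta=(2\sqrt\kappa-1)/(2\sqrt\kappa+1)$.
>
> For $k=0,\dots,T-1$, draw $n$ fresh samples and set
> $$u_{k+1}=v_k+\frac1{n\lambda_+}\sum_{i=1}^n(G_i-A_iB_i^\top v_k),\qquad v_{k+1}=u_{k+1}+\beta(u_{k+1}-u_k).$$
>
> **Return:** $\hat w=\frac2T\sum_{k=T/2+1}^Tv_k$.

### 3.3 Theoretical Guarantees

**Assumption 3.3.** There is $K\ge1$ such that, for $F\in\{A,B\}$, all $v\in\mathbb R^p$ and all $m\ge1$,
$$\big\||F^\top v|\big\|_m\le K\sqrt m\,|v|_I.$$

For $A=B=s(x)$, this says that the score is sub-Gaussian relative to its covariance. That is the form in which Agrawal et al. use their tail assumption in their proof.

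**Definition 3.4.** The *width* of $F\in\{A,B\}$ is the least $r\ge1$ such that
$$\big\|\,\|I^{-1/2}F\|\,\big\|_m\le10K\sqrt{r+m}\qquad\text{for all }m\ge1.$$

The width is always at most $p$. Indeed, $\|I^{-1/2}F\|$ is at most twice the maximum of $|F^\top I^{-1/2}a|$ over a $\frac12$-net of $5^p$ unit vectors. That maximum has $L^{p+m}$ norm at most $5K\sqrt{p+m}$. Below we take $1\le r\le p$.

**Assumption 3.5.** The gradient draw is $G=g_0+Ah$, where $g_0$ is deterministic and $h$ is a random vector. For some $\sigma\ge|g|_*$, we have $\||h|\|_m\le K\sigma\sqrt m$ for all $m\ge1$.

An exact gradient corresponds to $h=0$ and $\sigma=\|\varphi\|_{L^2}$. If $g=\mathbb E[fb]$ for a smooth scalar $f(z,y)$, the proof of Proposition 3.2 shows that $G=Ah$ is unbiased for $h=(f,\nabla_zf)$. This covers expectation functionals, whose gradient is $\mathbb E[fs]$.

**Theorem 3.6.** Suppose Assumptions 3.3 and 3.5 hold, and $A$ and $B$ have width at most $r$. Fix $t\ge1$ and $a\in\mathbb R^p$. If
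$$M\ge CK^4\min\{p+t,\ r(t+\log2p)\},$$
then with probability at least $1-e^{-t}$ the estimator (4) exists and satisfies
$$\|\hat\varphi-\varphi\|_{L^2(p_\phi)}\le CK^2\sigma\sqrt{\frac{r+t}M},$$
$$|a^\top(\hat w-w)|\le C\sigma|a|_*\left(K^2\sqrt{\frac tM}+K^4\,\frac{r+t}M\right).$$

Taking $a=s(x^*)$ gives the error at $x^*$. The sample size does not involve the condition number.

**Recovering the original theorem.** Take $A=B=s(x)$ and $r=p$. Condition on the independent gradient estimate $\hat g$ of Agrawal et al., and apply Theorem 3.6 with $\hat g$ in place of $g$. Their norm bounds give $|\hat g|_*|s(x)|_*\lesssim\lambda_{\max}(\Sigma^{-1})$, where $\Sigma=I/D$ and $D$ is the dimension of $x$. By (1), the error from the Fisher matrix is then of order at most $\lambda_{\max}(\Sigma^{-1})\sqrt{(p+t)/M}$ at every $x$. Adding their gradient error $|(\hat g-g)^\top I^{-1}s(x)|$ gives their bound.

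The streaming estimator removes the remaining $\log p$ and the term $r/M$. It also places no restriction on the width of $B$.

**Theorem 3.7.** Suppose Assumptions 3.3 and 3.5 hold, and $A$ has width at most $r$. Fix $t\ge1$ and $a\in\mathbb R^p$. If
$$n\ge CK^4(r+t+\log T)\log(2\kappa),$$
then with probability at least $1-e^{-t}$ Algorithm 1 satisfies
$$\|\hat\varphi-\varphi\|_{L^2(p_\phi)}\le C\sigma\left(K^2\sqrt{\frac{r+t}M}+e^{-T/(4\sqrt\kappa)}\right),$$
$$|a^\top(\hat w-w)|\le C\sigma|a|_*\left(K^2\sqrt{\frac tM}+e^{-T/(4\sqrt\kappa)}\right).$$

The exponential term can be dropped when $T\ge2\sqrt\kappa\log M$. Neither $p$ nor the seed dimension appears.

### 3.4 Lower Bounds

Consider randomized algorithms that learn about the map $z\mapsto s(z)$ by choosing seeds adaptively. A *value query* returns $s(z)$. A *derivative query* also returns the whole Jacobian $\partial_zs(z)$. With (3), each of our estimators makes $2M$ derivative queries.

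Let $\mathcal C(p,r)$ be the class of $p$-parameter models, with Gaussian seeds of any dimension, for which:

- the spectrum of $I$ lies in $[1/4,4]$;
- the factorization (3) satisfies Assumption 3.3 with $K=K_0$ and has width at most $r$.

Here $K_0$ is a sufficiently large universal constant. The target is $\psi(\phi)=\phi_1$.

**Theorem 3.8.** Let $2\le r\le p$ be integers and $t\ge2$. Fix any algorithm that makes $M$ queries.

(a) With derivative queries, there is a model in $\mathcal C(p,r)$ on which, with probability greater than $e^{-t}$,
$$|\hat w-w|_I\ge c\min\big\{1,\sqrt{(r+t)/M}\big\}.$$

(b) With derivative queries, there are a model in $\mathcal C(p,r)$ and a known point $x^*$ with $s(x^*)=e_1$ such that, with probability greater than $e^{-t}$, the algorithm's estimate of $\varphi(x^*)$ has error at least
$$c\min\big\{1,\sqrt{t/M}+\sqrt r/M\big\}.$$

(c) With value queries only, there is a model in $\mathcal C(p,1)$ on which, with probability greater than $e^{-2}$,
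$$|\hat w-w|_I\ge c\min\big\{1,\sqrt{p/M}\big\}.$$

Thus both rates in Theorem 3.7 are optimal, and the pointwise rate $M^{-1/2}$ requires $M\gtrsim r$. Part (c) applies to MC-EIF and to every reweighting or debiasing of simulated scores, including those with adaptively chosen seeds.

## 4 Pathwise MC-EIF for Automated Efficient Inference

Condition on an initial estimate $\hat\phi$, and evaluate $s$, $I$ and $\varphi$ there. Let $x_1,\dots,x_N$ be i.i.d. held out data from $\mathbb P^*$, independent of the Monte Carlo samples. The analytic one step estimator is
$$\hat\theta=\psi(\hat\phi)+\frac1N\sum_{j=1}^N\varphi(x_j).$$
Let $\hat\theta_M$ be the same estimator with $\hat\varphi$ from Algorithm 1.

**Proposition 4.1.** Suppose the conditions of Theorem 3.7 hold with $T\ge2\sqrt\kappa\log M$, and $\mathrm{Cov}_{\mathbb P^*}(s)\preceq\gamma I$. Let $\Delta=|\mathbb E_{\mathbb P^*}s|_*$ and $\delta\in(0,1)$. With probability at least $1-e^{-t}-\delta$,
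$$\sqrt N\,|\hat\theta_M-\hat\theta|\le CK^2\sigma\sqrt{\frac{tN\Delta^2+\gamma(r+t)/\delta}{M}}.$$

In a correctly specified model, $\Delta$ is to first order the error of $\hat\phi$ in the norm $|\cdot|_I$. Suppose $\Delta=o(N^{-1/4})$, the usual requirement in debiased estimation, and that $K,\kappa,r,\gamma,\sigma$ are bounded. Then $M\asymp\sqrt N$ samples give $\hat\theta_M-\hat\theta=o_p(N^{-1/2})$, however large $p$ is. The corresponding proposition of Agrawal et al. uses $M\asymp Np\log p$.

## 5 Examples

We repeatedly use Gaussian concentration: an $L$-Lipschitz function $f$ of $z$ satisfies $\|f-\mathbb Ef\|_m\le CL\sqrt m$.

**Lipschitz scores: $r=1$.** If $z\mapsto I^{-1/2}s(z)$ is $K$-Lipschitz, then (3) satisfies Assumption 3.3 and has width one. Lipschitz dependence on a Gaussian seed is a standard way to verify that a score is sub-Gaussian. Whenever the original assumption is verified in this way, Theorem 3.6 gives $L^2$ error $CK^2\sigma\sqrt{t/M}$.

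**Generalized linear models: $r=1$.** Here $I=\mathbb E[\omega bb^\top]$, where $b$ is the covariate vector and $\omega$ is the conditional information of the response. Suppose that:

- $b$ is $L$-Lipschitz in $z$, and its mean $\bar b$ is known, with $|\bar b|\le L$;
- $|\omega|+|\nabla_z\omega|\le L'$;
- $I\succeq\lambda\,\mathrm{Id}$.

The factorization (2) satisfies
$$\|A\|\le2L,\qquad |B^\top v|\le L'\big(|b^\top v|+L|v|\big).$$
So $A$ has width one, with $K=CL(1+L')/\sqrt\lambda$ and $\kappa\le CL'L^2/\lambda$. Theorem 3.7 applies even when the covariates come from a deep generative model.

The mean is not needed if $b=(1,b_1)$ and $\psi$ does not depend on the intercept. Suppose $b_1$ and $\omega$ depend on $z$ alone, and let $y$ be an independent seed. Define
$$\nu=\frac{\mathbb E[\omega b_1]}{\mathbb E\omega},\qquad S=\mathbb E\omega\cdot\mathbb E\big[\omega(b_1-\nu)(b_1-\nu)^\top\big],$$
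$$A=\partial_zb_1(z'),\qquad B=\partial_z\big[\omega(z)\omega(y)(b_1(z)-b_1(y))\big].$$
Identity (5) below gives $\mathbb E[AB^\top]=S$, and the same bounds give width one. The matrix $S$ is a multiple of a Schur complement of $I$, so it is well conditioned. The proof of Theorem 3.7 therefore applies to $\tilde w=S^{-1}g_1$, where $g=(0,g_1)$. Finally,
$$w=\big(-\mathbb E[\omega b_1^\top\tilde w],\ (\mathbb E\omega)\tilde w\big),$$
which requires only two further scalar averages.

**The treatment effect benchmark: $r=1$.** The model of Agrawal et al. has confounders $z\sim N(0,\mathrm{Id})$, a binary treatment with propensity $e=\mathrm{sigmoid}(\pi^\top z)$, and a linear Gaussian response. Writing $u^{\otimes2}=uu^\top$,
$$I=\mathbb E\big[e\,(1,1,z,0)^{\otimes2}+(1-e)(1,0,z,0)^{\otimes2}+e(1-e)(0,0,0,z)^{\otimes2}\big].$$
Let $y$ select one of the three terms uniformly, and triple its weight. This puts the model in the preceding form. Rotating $\pi$ onto the first axis shows that the spectrum is bounded above and below in terms of $|\pi|$ alone. For bounded $|\pi|$, the number of samples needed for a given accuracy is therefore independent of the number of confounders.

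**The portfolio model: $r\le\sqrt{2p}$.** For a $D$-dimensional Gaussian with unknown covariance, $p=D(D+1)/2$. Each $v$ corresponds to a symmetric matrix $V$ with
$$v^\top s=z^\top Vz-\operatorname{tr}V,\qquad |v|_I^2=2\|V\|_F^2.$$
The seed gradient is $2Vz$. Hence $K=\sqrt2$ and $\|I^{-1/2}\partial_zs\|\le\sqrt2|z|$, which gives $r\le D$. This score is not sub-Gaussian, so the original theorem does not apply to it.

**Multivariate regression on nonlinear features.** Let the response be $\Phi f(z_1)+z_2$, with an unknown $D_2\times D_1$ matrix $\Phi$. Suppose $f$ is $L$-Lipschitz and $\lambda\,\mathrm{Id}\preceq\mathbb E[ff^\top]\preceq L^2\,\mathrm{Id}$. The score in direction $V$ is $z_2^\top Vf(z_1)$. Its seed gradient has norm at most
$$L|V^\top z_2|+|Vf|\le\|V\|_F\,(L|z_2|+|f|).$$
The left side gives $K=CL/\sqrt\lambda$ for (3). The right side gives $r\le D_1+D_2$, whereas $p=D_1D_2$.

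## 6 Conclusion

When a simulator can be differentiated, the Monte Carlo cost of its EIF is governed by the width, which may be far smaller than the number of parameters. The rates $\sqrt{(r+t)/M}$ in $L^2$ and $\sqrt{t/M}$ at a point are optimal. We have not shown that the dependence on $K$, or the factors $\log p$ and $\sqrt\kappa$ in the sample size conditions, are necessary. An empirical comparison is also left to future work.

## A Proofs

### A.1 Proof of Proposition 3.2

Let $f,\tilde f$ be scalar functions of $z$ that are square integrable together with their gradients. Let $f_k,\tilde f_k$ be their Hermite components of degree $k$. Mehler's formula gives
$$\mathbb E\big[\nabla f(z')^\top\nabla\tilde f(z)\mid U=u\big]=\sum_{k\ge1}ku^{k-1}\,\mathbb E[f_k\tilde f_k].$$
Integrating over $u\in[0,1]$ gives the classical identity
$$\mathrm{Cov}(f,\tilde f)=\mathbb E\big[\nabla f(z')^\top\nabla\tilde f(z)\big].\tag{5}$$
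Apply (5), given $y$, to the coordinates of $b$ and $\omega b$:
$$\mathbb E[AB^\top\mid y]=\bar b\,\mathbb E[\omega b\mid y]^\top+\mathrm{Cov}(b,\omega b\mid y)=\mathbb E[\omega bb^\top\mid y].$$
Averaging over $y$ finishes the proof. ∎

### A.2 A Concentration Lemma

Call a centered random vector $X$ *$\alpha$-regular* if, for all unit vectors $a$ and all $m\ge1$,
$$\|a^\top X\|_m\le\alpha m,\qquad \big\||X|\big\|_m\le\alpha\sqrt{m(r+m)}.$$
Multiplication by a deterministic matrix $Q$ multiplies $\alpha$ by at most $\|Q\|$.

Suppose $F\in\{A,B\}$ has width at most $r$, and $u$ is a random vector with $\||u|\|_m\le K\tau\sqrt m$ for all $m\ge1$. Cauchy–Schwarz, with both factors in $L^{2m}$, shows that
$$I^{-1/2}\big(Fu-\mathbb E[Fu]\big)\quad\text{is }40K^2\tau\text{-regular}.\tag{6}$$

We use Bernstein's inequality for martingales in the following form. Suppose real martingale differences satisfy $\|Y_i\|_m\le\alpha_im$ given the past, for all $m\ge1$ and deterministic $\alpha_i$. Put $V=\sum_i\alpha_i^2$ and $\alpha_*=\max_i\alpha_i$. Then, with probability at least $1-2e^{-t}$,
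$$\Big|\sum_iY_i\Big|\le C\big(\sqrt{tV}+t\alpha_*\big).\tag{7}$$

**Lemma A.1.** If each $X_i$ is $\alpha_i$-regular given the past, then with probability at least $1-2e^{-t}$,
$$\Big|\sum_iX_i\Big|\le C\Big(\sqrt{(r+t)V}+(r+t)\alpha_*\Big).$$

*Proof.* Put $\ell=\sqrt{rV}+r\alpha_*$ and $f(x)=\sqrt{\ell^2+|x|^2}$. Then $|\nabla f|\le1$ and $0\preceq\nabla^2f\preceq\mathrm{Id}/\ell$. For the partial sums $S_i$,
$$f(S_i)-f(S_{i-1})=\nabla f(S_{i-1})^\top X_i+E_i,\qquad 0\le E_i\le\min\Big\{2|X_i|,\frac{|X_i|^2}{2\ell}\Big\}.$$
Given the past, $E_i$ has mean at most $3r\alpha_i^2/\ell$. It also satisfies $\|E_i\|_m\le3\alpha_im$. For $m\ge r$ this follows from the linear bound. For $m\le r$ it follows from the quadratic bound and $\ell\ge r\alpha_i$.

Applying (7) to the centered increments of $f(S_i)$ gives
$$f\Big(\sum_iX_i\Big)\le\ell+\frac{3rV}\ell+C\big(\sqrt{tV}+t\alpha_*\big).$$
The claim follows from $rV/\ell\le\sqrt{rV}$ and $|x|\le f(x)$. ∎

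### A.3 Proof of Theorem 3.6

The estimator and the statement are invariant under linear reparametrization, so assume $I=\mathrm{Id}$ and $|a|=1$. Put $Z=(AB^\top+BA^\top)/2$. We use four deviation bounds, each at level $t+3$, so the total failure probability is below $e^{-t}$.

**Invertibility.** We show that $\hat I\succeq\mathrm{Id}/2$ under either sample size condition.

For a unit vector $v$, Assumption 3.3 gives $\|v^\top Zv\|_m\le2K^2m$. Apply (7) on a $\frac14$-net of $9^p$ unit vectors. This gives $\|\hat I-\mathrm{Id}\|\le1/2$ when $M\ge CK^4(p+t)$.

For the other condition, put $Y=\mathrm{Id}-Z$ and $W=1+\|A\|+\|B\|$. Then
$$\|Y\|\le W^2,\qquad |Yv|\le(1+|A^\top v|+|B^\top v|)\,W.$$
For each integer $m\ge2$, Cauchy–Schwarz gives
$$\mathbb E[v^\top Y^mv]\le\mathbb E\big[(1+|A^\top v|+|B^\top v|)^2W^{2m-2}\big]\le CK^2\big(CK^2(r+m)\big)^{m-1}.$$
Since $(r+m)^{m-1}\le C^mm!\,r^{m-1}$, it follows that
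$$\mathbb EY^m\preceq\frac{m!}2R^{m-2}V_0\,\mathrm{Id},\qquad R=CK^2r,\quad V_0=CK^4r.$$
For i.i.d. centered symmetric matrices with these moment bounds, Theorem 6.2 of Tropp (2012) states that
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_{i=1}^MY_i\Big)\ge x\Big)\le p\exp\Big(-\frac{x^2}{2MV_0+2Rx}\Big).$$
Taking $x=M/2$ proves the claim when $M\ge CK^4r(t+\log2p)$.

**Error bounds.** Define
$$\rho=\frac1M\sum_i(G_i-Z_iw),\qquad \rho'=(\hat I-\mathrm{Id})a.$$
By (6) and $|w|\le\sigma$, these are averages of i.i.d. vectors that are $CK^2\sigma$-regular and $CK^2$-regular, respectively. Since $M\ge r+t$, Lemma A.1 and (7) give
$$|\rho|\le CK^2\sigma\sqrt{\frac{r+t}M},\qquad |\rho'|\le CK^2\sqrt{\frac{r+t}M},\qquad |a^\top\rho|\le CK^2\sigma\sqrt{\frac tM}.$$
Both conclusions follow from $\|\hat I^{-1}\|\le2$ and the identities
$$\hat w-w=\hat I^{-1}\rho,\qquad a^\top(\hat w-w)=a^\top\rho-\rho'^\top\hat I^{-1}\rho.\qquad∎$$

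### A.4 Proof of Theorem 3.7

For $\lambda\in[1/\kappa,1]$, define polynomials in $\lambda$ by
$$P_{-1}=P_0=1,\qquad R_k=(1+\beta)P_k-\beta P_{k-1},\qquad P_{k+1}=(1-\lambda)R_k.$$

**Lemma A.2.** Uniformly in $\lambda$, we have $|R_k|\le C\beta^{k/2}$ for $k\ge0$, and $|R_{k-1}-R_k|\le C\beta^{k/2}/\sqrt k$ for $k\ge1$.

*Proof.* Put $\theta=1-\lambda$. For any solution of $x_{k+1}=(1+\beta)\theta x_k-\beta\theta x_{k-1}$, let
$$Q_k=x_k^2-(1+\beta)\theta x_kx_{k-1}+\beta\theta x_{k-1}^2.$$
Substitution gives $Q_{k+1}=\beta\theta Q_k$. Minimizing over $x_{k-1}$, and using $4\beta/(1+\beta)^2=1-1/(4\kappa)$, gives
$$Q_k\ge\Big(1-\frac\theta{1-1/(4\kappa)}\Big)x_k^2\ge\frac{3\lambda}4x_k^2.$$
For $x_k=P_k$ we have $Q_0=\lambda$, so $P_k^2\le\frac43\beta^k$. For $x_k=P_k-P_{k-1}$ we have $x_0=0$ and $Q_1=\lambda^2$, so
$$(P_k-P_{k-1})^2\le\tfrac43\lambda(1-\lambda)^{k-1}\beta^{k-1}\le\frac{4\beta^{k-1}}{3k}.$$
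The claims follow from the definition of $R_k$ and $\beta\ge1/3$. ∎

**Error representation.** From now on $R_k$ denotes the matrix $R_k(I/\lambda_+)$. The noise at step $k$ is
$$\zeta_k=\frac1n\sum_i(G_i-A_iB_i^\top v_k)-(g-Iv_k).$$
Algorithm 1 is a linear time-invariant recursion with input $g+\zeta_k$ and zero initial state. A constant input $g$ produces $Iv_k=(\mathrm{Id}-R_k)g$. An input at time $l$ alone is the difference of constant inputs starting at times $l$ and $l+1$. Superposition therefore gives
$$I^{1/2}(v_k-w)=-R_kI^{-1/2}g+\sum_{l<k}(R_{k-l-1}-R_{k-l})\,I^{-1/2}\zeta_l.\tag{8}$$

**The iterates stay bounded.** By Lemma A.2, we can fix a universal constant $C_0\ge2+\sup_k\|R_k\|$. Put $\tilde\zeta_l=\zeta_l\,\mathbf 1\{|v_l|_I\le C_0\sigma\}$, and apply (6) with $F=A$ and $u=h-B^\top v_l$. Given the past, $I^{-1/2}\tilde\zeta_l$ is an average of $n$ independent $CK^2\sigma$-regular vectors.

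Consider the sum in (8) with $\tilde\zeta_l$ in place of $\zeta_l$. By Lemma A.2, its increments satisfy
$$\alpha_*\le\frac{CK^2\sigma}n,\qquad V\le\frac{CK^4\sigma^2}n\sum_{j\ge1}\frac{\beta^j}j\le\frac{CK^4\sigma^2\log(2\kappa)}n.$$
Apply Lemma A.1 at level $t+\log(4T)$ for each $k\le T$. By the condition on $n$, all $T$ sums have norm at most $\sigma$ with probability at least $1-e^{-t}/2$. On this event, induction in (8) gives $|v_k|_I\le C_0\sigma$ for every $k\le T$. In particular, $\tilde\zeta_l=\zeta_l$ for every $l<T$.

**Averaging.** Average (8) over $T/2<k\le T$. Since $\beta\le e^{-1/\sqrt\kappa}$, the deterministic term has norm at most $C\sigma e^{-T/(4\sqrt\kappa)}$.

The coefficient of $I^{-1/2}\tilde\zeta_l$ telescopes to $2/T$ times a difference of two matrices $R_j$, so its norm is at most $C/T$. The random term is therefore a sum of $M$ martingale differences, each $CK^2\sigma/M$-regular. Apply Lemma A.1 to its norm and (7) to its inner product with $I^{-1/2}a$, both at level $t+3$. Since $M\ge r+t$, this gives the two bounds. ∎

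### A.5 Proof of Theorem 3.8

**Step 1: Gaussian means.** Suppose we observe $M$ independent draws from $N(\mu,\mathrm{Id}_k)$ with $|\mu|\le1$. We record three standard bounds.

(i) Let $\mu$ be uniform on $\{\pm\delta\}^k$, where $\delta=\frac12\min\{k^{-1/2},M^{-1/2}\}$. Any estimator gets each sign wrong with probability at least $\mathbb P(N(0,1)>\delta\sqrt M)>0.3$. With probability greater than $0.2$, it therefore gets at least a tenth of the signs wrong. In that case $|\hat\mu-\mu|\ge c\min\{1,\sqrt{k/M}\}$.

(ii) Let $\mu$ be $\frac12e_1$ or $(\frac12+\delta)e_1$, where $\delta=\frac12\min\{1,\sqrt{t/M}\}$. The Kullback–Leibler divergence is at most $t/8$. By the Bretagnolle–Huber inequality, every test errs under one hypothesis with probability at least $\frac14e^{-t/8}$. Both $\mu$ and $|\mu|^2$ differ by at least $\delta$ between the hypotheses.

(iii) Compare $\mu=0$ with $\mu$ uniform on $\{\pm\delta\}^k$, where $k\delta^2=\min\{1,\sqrt k/M\}$. The $\chi^2$ divergence is $\cosh^k(M\delta^2)-1\le e^{1/2}-1$. Every test thus errs under one hypothesis with probability greater than $1/4$, while $|\mu|^2$ differs by $k\delta^2$.

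For $t\ge2$, all three probabilities are strictly greater than $e^{-t}$.

**Step 2: Hiding a mean in a smooth simulator.** Let $k=r-1$. For $j\le k$, put
$$S_j=\tfrac12(H_j+H_j^\top)+\mu_j\,\mathrm{Id}_d,\qquad b_j(z)=\frac{z^\top S_jz}{\sqrt d\,|z|},\qquad b(0)=0.$$
The $H_j$ are independent $d\times d$ matrices with independent standard Gaussian entries.

Given these matrices, the model draws $z\sim N(0,\mathrm{Id}_d)$. It then draws a unit-variance Gaussian response with mean $\phi_{1:r}^\top(1,b(z))$, and an independent vector from $N(\phi_{r+1:p},\mathrm{Id})$. At $\phi=0$ the seed is $(z_0,z,z_*)$ and the score is
$$s=(z_0,\ z_0b(z),\ z_*).$$
The point $x^*$ with seed $(1,0,0)$ has $s(x^*)=e_1$.

Integration in polar coordinates gives
$$\mathbb E_zb_j=\frac{\mathbb E|z|}{\sqrt d}\,\frac{\operatorname{tr}S_j}d,\qquad \mathbb E_z[b_jb_l]=\frac{\operatorname{tr}S_j\operatorname{tr}S_l+2\operatorname{tr}(S_jS_l)}{d(d+2)}.$$
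Let $d\to\infty$ with everything else fixed. These quantities converge in probability to $\mu_j$ and $\mu_j\mu_l+\mathbf 1\{j=l\}$. Hence $I\to\mathrm{diag}(I_\mu,\mathrm{Id})$, where
$$I_\mu=\begin{pmatrix}1&\mu^\top\\ \mu&\mu\mu^\top+\mathrm{Id}\end{pmatrix},\qquad I_\mu^{-1}e_1=\begin{pmatrix}1+|\mu|^2\\-\mu\end{pmatrix}.\tag{9}$$
For $|\mu|\le1$, the spectrum of $I_\mu$ lies in $[1/3,3]$.

With probability tending to one, $\sup_{|v|=1}\|\sum_jv_jS_j\|\le C\sqrt d$. This follows from the Gaussian operator norm bound on a fixed net of vectors $v$. The map $z\mapsto z^\top Sz/|z|$ is $3\|S\|$-Lipschitz, so $b$ is then $C$-Lipschitz. Writing $J$ for the Jacobian of $s$ in the full seed, we get
$$|J^\top v|\le C(1+|z_0|)|v|+|v_{2:r}^\top b(z)|,\qquad \|J\|\le C(1+|z_0|)+|b(z)|.$$
By Gaussian concentration and the second moments above, their $L^m$ norms are at most $C\sqrt m\,|v|$ and $C\sqrt{r+m}$. The model thus belongs to $\mathcal C(p,r)$ with probability tending to one.

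**Step 3: Each query reveals one Gaussian observation.** A derivative query can be answered from the products $S_1z,\dots,S_kz$. At $z=0$ we set $\partial_zb=0$ by convention. By Gram–Schmidt, we may assume that the queried vectors $q_1,\dots,q_M$ are orthonormal.

Condition on the first $i-1$ answers. The compressions of the matrices $S_j-\mu_j\mathrm{Id}$ to $\{q_1,\dots,q_{i-1}\}^\perp$ are again independent symmetric Gaussian matrices of the same form. This follows by induction from orthogonal invariance and the independence of the entries on and above the diagonal. The answer $S_jq_i$ therefore has three parts:

- its components along earlier queries, which are already known by symmetry;
- the entry $q_i^\top S_jq_i\sim N(\mu_j,1)$;
- an independent Gaussian vector whose law does not depend on $\mu$.

The whole transcript can thus be simulated from $M$ independent draws of $N(\mu,\mathrm{Id}_k)$.

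By (9), an estimate of $w$ gives an estimate of $\mu$, and an estimate of $\varphi(x^*)=w_1$ gives an estimate of $|\mu|^2$. The additional errors vanish in probability as $d\to\infty$. Step 1 involves finitely many values of $\mu$, and its probabilities strictly exceed $e^{-t}$. For large $d$ we may therefore discard the realizations of $(S_j)$ that lie outside $\mathcal C(p,r)$ or have a non-negligible additional error. Averaging over the remaining realizations gives one fixed model on which the algorithm fails. Bounds (i) and (ii) prove (a), since $|v|_I\ge|v|/2$. Bounds (ii) and (iii) prove (b).

**Step 4: Value queries.** Now let $k=p-1$, and let $S$ be a $p\times d$ matrix with independent $N(0,I_\mu/d)$ columns. Take the model whose density relative to $N(0,\mathrm{Id}_d)$ is $2\,\mathrm{sigmoid}(2\phi^\top Sz)$.

At $\phi=0$ the score is $Sz$, and $I=SS^\top\to I_\mu$ in probability. The factorization (3) is $A=B=S$. It has width one, so the model lies in $\mathcal C(p,1)$ with probability tending to one.

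By rotation invariance, adaptive orthonormal value queries return, after rescaling, independent $N(0,I_\mu)$ vectors. These have the form $(\xi_i,\ \xi_i\mu+\varepsilon_i)$ with independent standard Gaussians $\xi_i$ and $\varepsilon_i$. Given $\xi=(\xi_1,\dots,\xi_M)$, this is the Gaussian mean problem with $|\xi|^2$ in place of $M$.

The Gaussian tail function is convex and decreasing on $[0,\infty)$, and $\mathbb E|\xi|\le\sqrt M$. By Jensen's inequality, each sign in (i) is still wrong with probability greater than $0.3$. The limiting argument of Step 3 now proves (c). ∎

### A.6 Proof of Proposition 4.1

Let $a=\mathbb E_{\mathbb P^*}s$ and $\bar s=N^{-1}\sum_js(x_j)$. Then
$$\hat\theta_M-\hat\theta=(\hat w-w)^\top a+(\hat w-w)^\top(\bar s-a).$$
On the event of Theorem 3.7, the first term is at most $CK^2\sigma\Delta\sqrt{t/M}$ in absolute value. Given $\hat w$, the second term is centered, and on the same event its variance is at most
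$$\frac{\gamma\,|\hat w-w|_I^2}N\le\frac{C\gamma K^4\sigma^2(r+t)}{MN}.$$
Chebyshev's inequality completes the proof. ∎
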